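# From Arbitrary Order to Exact Exponent: The Optimal Convergence Rate of Shallow XNet

Claude

*Autonomous unpublished manuscript*

## Abstract

XNet is a neural network whose neurons carry a trainable Cauchy activation. Li, Zheng and Xia showed that one hidden layer of $N$ such neurons approximates real-analytic functions of $d$ variables with error $O(N^{-r})$ for every $r$.

We determine the true rate, including the constant in the exponent, in every dimension. For bounded functions of analyticity radius $R$ on a convex body, the worst-case error is
$$R^{-(1+o(1))(\gamma_d\,d!\,N)^{1/d}},\qquad \gamma_d=\min\{2^d,\ d+3\}.$$
The upper bound holds on every compact set. The lower bound allows arbitrary weights.

A Cauchy neuron has $d+3$ independent parameters, so for $d\ge3$ all of them contribute in full, including the one that shapes the activation. In these dimensions, no ReLU network, spline KAN or deep XNet of polynomial size and polylogarithmic depth has a better exponent with the same number of parameters.

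## 1 Introduction

Scientific applications often require many correct digits from a small model. It is therefore useful to know how much accuracy one neuron buys, and whether training its activation adds anything.

XNet [13] is built on the Cauchy activation
$$\phi(z)=\frac{\lambda_1z+\lambda_2}{z^2+\kappa^2},$$
where each neuron has its own $\lambda_1,\lambda_2,\kappa$. Theorem 3.2 of Li, Zheng and Xia [14] states that single-layer XNets converge faster than every power of $N$ on analytic targets. Mhaskar's general construction [16] gives more, namely errors of the form $\exp(-cN^{1/d})$. It fixes the hidden parameters in advance, and so it does not measure the benefit of training them.

**Main theoretical result.** We prove that a Cauchy neuron is asymptotically worth exactly
$$\gamma_1=2,\qquad \gamma_2=4,\qquad \gamma_d=d+3\quad(d\ge3)$$
polynomial coefficients. This has three consequences.

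- **Exact rate:** the upper and lower bounds agree in the constant of the exponent (Theorem 3.2).
- **Gain from the activation:** for $d\ge3$, XNet has a strictly better exponent per neuron than any shallow network with one fixed piecewise rational activation, even if all its weights and biases are trained.
- **No gain from moderate depth:** for $d\ge3$, one Cauchy layer has the best exponent per parameter in a broad class of deep models (Theorem 3.5).

**Why the constant matters.** The width needed for a given accuracy is inversely proportional to $\gamma_d$. In three dimensions, an XNet with frozen hidden parameters needs asymptotically at least three times as many neurons as a fully trained one. In dimension $d\ge 3$ the factor is at least $(d+3)/2$.

Section 3 states the results, and Appendix A contains the proofs.

## 2 Related Work

**Cauchy Networks.** Universality was established in [13], and arbitrary algebraic order in [14]. Guo, Li and Xia [9] obtain geometric convergence for univariate analytic profiles by discretizing the Cauchy integral. Our result is multivariate and has a matching lower bound.

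**Shallow Networks and Smooth Targets.** The closest earlier result is Mhaskar's [16]. It passes through polynomials by letting the inner weights tend to zero, and we use the same device. For general activations, $\binom{n+d}{d}$ neurons suffice to reproduce polynomials of degree $n$ to any accuracy [5]. Li, Mao and Xu [12] obtain optimal Sobolev orders with prescribed hidden parameters, for a class that includes Cauchy activations. For XNet we divide the polynomial count by $\gamma_d$ and show that no larger factor is possible.

**Rational Approximation and Sums of Powers.** The case $d=1$ of our theorem is essentially classical [20]. Free poles double the univariate exponent along a subsequence of degrees [17], but not in the worst case. Similarly, the Alexander–Hirschowitz theorem [1] confirms the parameter count for writing a *generic* form as a sum of powers, while the argument of Blekherman and Teitler [3] for *all* forms loses a factor of two. For ternary forms of degree $n$ the maximum rank is asymptotic to $n^2/4$ [6], which parallels our case $d=2$.

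Our problem involves conjugate pairs of complex poles with a common real direction. We borrow the tangent-space viewpoint of Terracini's lemma and the layer-by-layer elimination of the Horace method [1]. The subdivision of exponent sets comes from Viro [19] and Draisma [7].

**Lower Bounds.** Our counting argument follows Warren [21] and Maiorov [15], with the layerwise bookkeeping of [2]. Counting is not sharp in the plane. There we prove a quantitative form of the catalecticant rank bound [10], using a Dirichlet average in the sense of Carlson [4].

## 3 Exact Approximation Theory of XNet

### 3.1 Limitations of Frozen Neurons and of Parameter Counting

If only $\lambda_1,\lambda_2$ are trained, $N$ neurons span a fixed space of dimension at most $2N$. Training everything enlarges the family, but dimension alone guarantees no gain. For example, a univariate XNet has $4N$ parameters and at most $2N-1$ sign changes. A worst-case result must show that the extra parameters can be used for every target.

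### 3.2 Fully Trained Cauchy Neurons

**(1) Networks and Errors.** Let $\mathcal X_N$ be the set of sums $\sum_{j=1}^N\phi_j(w_j^\top x+b_j)$ on $\mathbb R^d$, where the $\phi_j$ are Cauchy activations with $\kappa_j\neq0$. After rescaling, a neuron has the form
$$\operatorname{Re}\frac{c}{1+i(w^\top x+b)},\qquad c\in\mathbb C,\ w\in\mathbb R^d,\ b\in\mathbb R. \tag{1}$$
It therefore has $d+3$ real parameters. Neurons with $\kappa=0$ and no pole on the domain are limits of these, so admitting them changes nothing.

Let $\mathcal P_n$ denote the real polynomials of total degree at most $n$, and put $D_n=\binom{n+d}{d}$. For compact $K\subset\mathbb R^d$, with uniform norm $\|\cdot\|_K$, define
$$E_N(f)=\inf_{g\in\mathcal X_N}\|f-g\|_K,\qquad e_n(f)=\inf_{p\in\mathcal P_n}\|f-p\|_K .$$

**(2) Analytic Targets.** Suppose that $K$ is a convex body, that is, a compact convex set with nonempty interior. Its extremal function is
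$$\Phi_K(z)=\sup\{|p(z)|^{1/\deg p}:\ p\text{ a nonconstant complex polynomial},\ \|p\|_K\le1\}.$$
For $R>1$, put $\Omega_R=\{z\in\mathbb C^d:\Phi_K(z)<R\}$. For a cube, this is the Bernstein polyellipse. Let $\mathcal H_R$ consist of the functions that are holomorphic and bounded by $1$ on $\Omega_R$, and real on $K$. By definition,
$$p\in\mathcal P_n,\quad\|p\|_K\le1\quad\Longrightarrow\quad R^{-n}p\in\mathcal H_R. \tag{2}$$

**Theorem 3.1 (Bernstein–Walsh–Siciak [18, 11]).** *If $K\subset\mathbb R^d$ is compact and $f$ is real analytic near $K$, then $\limsup e_n(f)^{1/n}<1$. If $K$ is a convex body, then $\Omega_R$ is an open neighborhood of $K$, and $\limsup e_n(f)^{1/n}\le1/R$ for all $f\in\mathcal H_R$.*

**(3) New Result: The Exact Exponent.** Put
$$\gamma_d=\min\{2^d,d+3\},\qquad s_N=(\gamma_d\,d!\,N)^{1/d}.$$

**Theorem 3.2 (Exact Convergence Rate of XNet).** *Let $d\ge1$.*

*(a) Let $K\subset\mathbb R^d$ be compact, and let $f$ be real analytic near $K$. For any $R>1$ with $\limsup e_n(f)^{1/n}\le1/R$,*
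$$E_N(f)\le R^{-(1-o(1))s_N}.$$

*(b) For every convex body $K$ and every $R>1$,*
$$\sup_{f\in\mathcal H_R}E_N(f)=R^{-(1+o(1))s_N}.$$

*(c) In the setting of (b), a single $f\in\mathcal H_R$ satisfies $E_N(f)=R^{-(1+o(1))s_N}$ along an infinite sequence of widths.*

By Theorem 3.1, a number $R$ as in (a) always exists. Thus (a) has the same hypotheses as the theorem of [14] and implies it. Parts (b) and (c) show that the exponent cannot be improved.

**(4) Polynomial Capacity.** Theorem 3.2 follows from a sharp threshold for polynomials.

**Theorem 3.3.** *Fix $d\ge 1$ and $\delta\in(0,1)$. The following hold for all sufficiently large $n$.*

*(a) If $\gamma_dN\ge(1+\delta)D_n$, then $E_N(p)=0$ for all $p\in\mathcal P_n$ and all compact $K$. Hence $E_N(f)\le e_n(f)$ for every continuous $f$.*

*(b) If $K$ is a convex body and $\gamma_dN\le(1-\delta)D_n$, then some $p\in\mathcal P_n$ with $\|p\|_K\le1$ has $E_N(p)\ge n^{-C/\delta}$. Here $C$ depends only on $K$.*

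*Sketch.* For (a), we seek a network whose Taylor coefficients through degree $n$ vanish, but can be moved in every direction by perturbing the parameters. Rescaling then produces every polynomial. Such networks can be assembled from pieces of the exponent set. The essential piece is a triangular prism in dimension three, where grids of roots of unity remove the exponents in the pattern of the Sierpiński gasket. An induction handles higher dimensions.

For (b), we count zeros if $d=1$, bound the rank of an integral operator if $d=2$, and count sign patterns if $d\ge3$. Appendices A.1–A.7 give the details, and A.8 deduces Theorem 3.2. □

*Remark 3.4.* These are results on best approximation. The constructed networks rely on large cancellations, and we make no claim about conditioning or gradient training.

**(5) Comparison with Deep Networks and KANs.** A *piecewise rational architecture* of size $S$ and depth $L$ has at most $S$ units in $L$ layers. Each unit receives $x$, the parameter vector $\theta\in\mathbb R^T$, and the outputs of earlier layers. It tests the signs of at most $S$ fixed polynomials in these quantities, and returns a quotient of two polynomials selected by those signs. All degrees are at most $S$. Parameters for which a selected denominator vanishes on $K$ are excluded. One unit is the output.

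This definition covers ReLU networks, KANs with spline edge functions, rational networks and deep XNets.

**Theorem 3.5 (Optimality per Parameter).** *Let $K$ be a convex body and $R>1$. Let $\mathcal G_T$ be the functions computed by a piecewise rational architecture with $T$ parameters, size $T^{O(1)}$, and depth $L$ satisfying $L^2\log T=o(T^{1/d})$. Then*
$$\sup_{f\in\mathcal H_R}\ \inf_{g\in\mathcal G_T}\|f-g\|_K\ \ge\ R^{-(1+o(1))(d!\,T)^{1/d}}.$$
*For $d\ge3$, the single-layer XNet with $\lfloor T/(d+3)\rfloor$ neurons attains this bound.*

**(6) Neuron Efficiency.** By Theorem 3.2(b), the least width that gives error $\epsilon$ on all of $\mathcal H_R$ is
$$N=\frac{1+o(1)}{\gamma_d\,d!}\left(\frac{\log(1/\epsilon)}{\log R}\right)^d .$$

Table 1: The constant $\gamma$ in the worst-case error $R^{-(1+o(1))(\gamma\,d!\,N)^{1/d}}$ for $d\ge3$. The first three rows follow from Theorem 3.5.

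| Single-layer model | $\gamma$ |
|---|---|
| XNet with only $\lambda_1,\lambda_2$ trained | at most $2$ |
| Fixed piecewise rational activation, trained weights, frozen biases | at most $d+1$ |
| Fixed piecewise rational activation, trained weights and biases | at most $d+2$ |
| **Fully trained XNet** | **exactly $d+3$** |

## 4 Conclusion and Outlook

The convergence exponent of shallow XNet on $\mathcal H_R$ is determined in every dimension. From dimension three on, it equals the limit set by the number of parameters. In dimensions one and two it is strictly smaller.

Natural next steps are to quantify the $o(1)$ term and to decide whether well-conditioned networks reach the same exponent.

## A Proofs

### A.1 Regular Null Configurations

Let $\mathcal M=\mathbb R^{d-1}\times\mathbb C$, with points $z=(y,t)$. A *test function* is a complex-valued real-analytic function on $\mathcal M$ that is holomorphic in $t$. A *test space* $W$ is a finite-dimensional real vector space of test functions.

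A *configuration* $X=(c_j,z_j)_{j=1}^N$ consists of weights $c_j\in\mathbb C$ and nodes $z_j\in\mathcal M$. It defines a real functional $\mu_X\in W^*$ by
$$\mu_X(P)=\sum_j\operatorname{Re}\,[c_jP(z_j)].$$
We call $X$ *null* for $W$ if $\mu_X=0$.

The *residual space* $W_X\subset W$ is the annihilator of the range of the derivative of $X\mapsto\mu_X$. Explicitly, it consists of those $P\in W$ for which
$$P(z_j)=0,\qquad \operatorname{Re}\,[c_j\,\partial_eP(z_j)]=0 \tag{3}$$
for all $j$ and all $d+1$ real coordinate directions $e$ of $\mathcal M$. If $c_j\ne0$, the two directions in the $t$-plane give $\partial_tP(z_j)=0$. A node imposes at most $d+3$ real equations, and at most two if its weight is zero.

We call $X$ *regular* for $W$ if it is null and $W_X=0$. Equivalently, $X\mapsto\mu_X$ has a regular zero there, meaning a zero with surjective derivative. Let $\nu(W)$ be the least number of nodes in a regular configuration. Then $\nu$ is monotone under inclusion. Using zero weights gives $\nu(W)\le\dim_{\mathbb R}W$.

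We use one consequence of the implicit function theorem throughout. If $\Psi_\epsilon\to\Psi_0$ in $C^1$ near a regular zero of $\Psi_0$, then $\Psi_\epsilon$ has a regular zero for small $\epsilon$.

**Lemma A.1.** *Let $W$ be a test space.*

*(i) If $X$ is null for $W$ and has $N$ nodes, then $\nu(W)\le N+\nu(W_X)$.*

*(ii) Let $W'$ be a test space invariant under translations by $\mathbb R^d$, and let $g\not\equiv0$ be a test function. Then $\nu(gW')\le\nu(W')$. If $\psi:\{g\neq0\}\to\mathcal M$ is smooth and $P\mapsto g\cdot(P\circ\psi)$ maps $W$ injectively into $W'$, then $\nu(W)\le\nu(W')$.*

*(iii) Let $(P_a)$ be a basis of $W$. Suppose that smooth maps $\psi_\epsilon:\mathcal M\to\mathcal M$, real orders $o_a$ and test functions $Q_a$ satisfy*
$$\epsilon^{-o_a}P_a\circ\psi_\epsilon\to Q_a\quad\text{locally in }C^1\text{ as }\epsilon\downarrow0.$$
*Let $\sigma\in\mathbb R$ differ from all $o_a$, and assume that the $Q_a$ with $o_a<\sigma$ are linearly independent over $\mathbb R$. Then*
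$$\nu(W)\le\nu(W_-)+\nu(W_+),$$
*where $W_-=\operatorname{span}\{Q_a:o_a<\sigma\}$ and $W_+=\operatorname{span}\{P_a:o_a>\sigma\}$.*

*Proof.* (i) Let $Y_0$ be regular for $W_X$, and put
$$\Psi_\epsilon(H,Y)=\epsilon^{-1}\mu_{X+\epsilon H}+\mu_Y .$$
Since $X$ is null, these maps converge locally in $C^1$ to $\Psi_0(H,Y)=D\mu_X(H)+\mu_Y$. The range of $D\mu_X$ is $W_X^\perp$, which contains $\mu_{Y_0}$. Hence $\Psi_0(H_0,Y_0)=0$ for some $H_0$.

This zero is regular, because $D\mu_{Y_0}$ maps onto $W^*/W_X^\perp$. So $\Psi_\epsilon$ has a regular zero for small $\epsilon$. Absorbing $\epsilon^{-1}$ into the weights gives a regular configuration of the stated size.

(ii) Take a regular configuration for $W'$. For each node, $a\mapsto g(z_j+a)$ is a nonzero real-analytic function on $\mathbb R^d$. After a common translation, we may therefore assume that $g(z_j)\ne0$ for all $j$. By the chain rule, $(c_j/g(z_j),z_j)_j$ is regular for $gW'$, and $(c_jg(z_j),\psi(z_j))_j$ is regular for $W$.

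(iii) Let $X=(c_j,z_j)_j$ and $Y$ vary near regular configurations for $W_-$ and $W_+$. Let $Z$ be the union of $(\epsilon^{-\sigma}c_j,\psi_\epsilon(z_j))_j$ and $Y$. As functions of $(X,Y)$, we have the $C^1$ limits
$$\epsilon^{\sigma-o_a}\mu_Z(P_a)\to\mu_X(Q_a)\quad(o_a<\sigma),\qquad \mu_Z(P_a)\to\mu_Y(P_a)\quad(o_a>\sigma).$$
The limiting system has a regular zero. Thus some $Z$ is regular for $W$. □

### A.2 Subdividing Sets of Exponents

For finite $A\subset\mathbb Z_{\ge0}^d$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $\mathbb F[A]$ be the $\mathbb F$-span of the monomials $z^\alpha$, $\alpha\in A$. We regard it as a real vector space. A *box* is a set $B=\prod_k\{0,\dots,m_k-1\}$. Define
$$\beta_d=\inf_{B\text{ a box}}\frac{\nu(\mathbb C[B])}{|B|}\le2 .$$
For $\Gamma\subset[0,\infty)^d$, write $\Gamma_n=n\Gamma\cap\mathbb Z^d$.

**Lemma A.2.** *(i) If a hyperplane strictly separates $A$ into $A_-$ and $A_+$, then*
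$$\nu(\mathbb F[A])\le\nu(\mathbb F[A_-])+\nu(\mathbb F[A_+]).$$

*(ii) If $\Gamma\subset[0,\infty)^d$ is a convex polytope, then*
$$\nu(\mathbb C[\Gamma_n])\le(\beta_d\operatorname{vol}\Gamma+o(1))n^d,\qquad \nu(\mathbb R[\Gamma_n])\le(\tfrac12\beta_d\operatorname{vol}\Gamma+o(1))n^d.$$

*Proof.* For the hyperplane $\omega^\top\alpha=\sigma$, apply Lemma A.1(iii) with $\psi_\epsilon(z)=(\epsilon^{\omega_k}z_k)_k$. This proves (i).

Fix a box $B$. The set $\Gamma_n$ is covered by $(\operatorname{vol}\Gamma+o(1))n^d/|B|$ tiles of the standard tiling by translates of $B$. Successive cuts parallel to the coordinate hyperplanes separate these tiles. The space of each tile is a monomial times $\mathbb F[B]$. By (i) and Lemma A.1(ii),
$$\nu(\mathbb F[\Gamma_n])\le(\operatorname{vol}\Gamma+o(1))\,n^d\,\frac{\nu(\mathbb F[B])}{|B|}. \tag{4}$$
This gives the complex estimate.

For the real estimate, let $B'$ be $B$ with its last side doubled. The space $\mathbb R[B']$ has the basis
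$$y^{\alpha'}(t^2+1)^k,\qquad y^{\alpha'}t(t^2+1)^k,\qquad(\alpha',k)\in B.$$
Under $\psi_\epsilon(y,t)=(y,i+\epsilon t)$, these functions have order $k$. Their limits $y^{\alpha'}(2it)^k$ and $iy^{\alpha'}(2it)^k$ form a real basis of $\mathbb C[B]$. Lemma A.1(iii) with large $\sigma$ gives $\nu(\mathbb R[B'])\le\nu(\mathbb C[B])$. Now apply (4) to $B'$. □

### A.3 The Sierpiński Construction

Let $d=3$, and write $u=e^{iy_1}$, $v=e^{iy_2}$. Put
$$\Delta_m=\{(a,b)\in\mathbb Z^2:\ a,b\ge1,\ a+b\le m-1\}.$$
For a finite-dimensional complex subspace $\mathcal E\subset\mathbb C[U,V,t]$, define the test space
$$\mathcal T(m,\mathcal E)=\Big\{\sum_{(a,b)\in\Delta_m}u^av^b\,f_{ab}(u^m,v^m,t):\ f_{ab}\in\mathcal E\Big\}.$$
Let $\mathcal E_0=\operatorname{span}_{\mathbb C}\{1,t,t^2,t^3\}$.

**Lemma A.3.** $\nu(\mathcal T(m,\mathcal E_0))\le(\tfrac23+o(1))m^2$.

The real dimension of this space is asymptotic to $4m^2$. So the lemma says that each node accounts for six dimensions.

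*Proof.* For any space $\mathcal E$ as above, put
$$\mathcal E^\circ=\{f(U^2,V^2,t):f\in\mathcal E\},\qquad \mathcal E^+=\mathcal E^\circ\oplus U\mathcal E^\circ\oplus V\mathcal E^\circ .$$
Let $\mathbb T$ be the unit circle. Given $\pi_0,\pi_1\in\mathbb T^2\times\mathbb C$, let $\mathcal E'$ consist of the elements of $\mathcal E^+$ that vanish at both points together with their three first partial derivatives.

When $\dim_{\mathbb C}\mathcal E=4$, call the pair $\pi_0,\pi_1$ *good* for $\mathcal E$ if:

- **(G1)** the only $f\in\mathcal E^\circ$ with $f=\partial_tf=0$ at both points is $f=0$;
- **(G2)** $\dim_{\mathbb C}\mathcal E'=4$.

**Step 1: A good pair halves the scale.** We show that
$$\nu(\mathcal T(2q,\mathcal E))\le2q^2+\nu(\mathcal T(q,\mathcal E')). \tag{5}$$
Let $I=\{1,\dots,q\}^2\setminus\{(q,q)\}$. The triangle $\Delta_{2q}$ is the disjoint union of the middle part $I\setminus\Delta_q$ and the three corners
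$$\Delta_q,\qquad\Delta_q+(q,0),\qquad\Delta_q+(0,q).$$
Every $P\in\mathcal T(2q,\mathcal E)$ therefore has the form
$$P=\sum_{(a,b)\in I}u^av^bf_{ab}(u^q,v^q,t),$$
where $f_{ab}\in\mathcal E^+$ on $\Delta_q$ and $f_{ab}\in\mathcal E^\circ$ on $I\setminus\Delta_q$.

For $\pi_k=(U_k,V_k,t_k)$, take the grid of $q^2$ nodes with
$$u^q=U_k,\qquad v^q=V_k,\qquad t=t_k,\qquad y\in[0,2\pi)^2.$$
Give all nodes of both grids weight $1$. On each grid, the functions $u^av^b$ with $1\le a,b\le q$ are mutually orthogonal, and $u^qv^q$ is constant. Since $(q,q)\notin I$, the configuration is null.

Let $P$ lie in the residual space. By (3), $P$ and $\partial_tP$ vanish on both grids. Orthogonality gives $f_{ab}(\pi_k)=\partial_tf_{ab}(\pi_k)=0$ for all $(a,b)\in I$. By (G1), $f_{ab}=0$ outside $\Delta_q$. On the $k$-th grid we then have
$$\partial_{y_1}P=iqU_k\sum_{(a,b)\in\Delta_q}u^av^b\,\partial_Uf_{ab}(\pi_k).$$
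The real part of this function vanishes by (3). On the grid, its conjugate is a combination of the functions $u^{q-a}v^{q-b}$ with $(a,b)\in\Delta_q$. None of these exponents lies in $\Delta_q$, because their coordinates sum to at least $q+1$. Orthogonality therefore forces $\partial_Uf_{ab}(\pi_k)=0$.

The same argument applies to $\partial_V$. Hence $P\in\mathcal T(q,\mathcal E')$, and Lemma A.1(i) gives (5).

**Step 2: Good pairs exist at every stage.** For $\mathcal E_0$, take the points $(1,1,2)$ and $(1,1,-2)$. Condition (G1) holds because a cubic with two double zeros vanishes. Writing elements of $\mathcal E_0^+$ as $f_0(t)+(U-1)f_1(t)+(V-1)f_2(t)$ shows that $\mathcal E_0'$ equals
$$(t^2-4)\big[(1-t)J_0\oplus tJ_1\big], \tag{6}$$
with $J_0=J_1=\operatorname{span}_{\mathbb C}\{U-1,V-1\}$. This gives (G2).

Now let $\mathcal E$ be any space of the form (6), with two-dimensional $J_0,J_1\subset\mathbb C[U,V]$. We find a good pair for which $\mathcal E'$ again has this form.

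Take $\pi_0=(p_0,0)$ and $\pi_1=(p_1,1)$, and consider $f=(t^2-4)[(1-t)f_0+tf_1]$. The equations $f=\partial_tf=0$ at $\pi_k$ say that $f_0(p_k)=f_1(p_k)=0$. The equations $\partial_Uf=\partial_Vf=0$ at $\pi_k$ say that $\nabla f_k(p_k)=0$. It thus suffices to arrange, for $k=0,1$, that:

1. evaluation at $p_0$ and evaluation at $p_1$ are independent on the two-dimensional space $J_k^\circ$;
2. these two evaluations and the two partial derivatives at $p_k$ are independent on the six-dimensional space $J_k^+$.

Each of these four requirements holds for some $(p_0,p_1)\in\mathbb C^4$. For the first kind this is clear. For the second, choose $p_k$ where some $\varphi\in J_k^\circ$ is nonzero. The functions $\varphi,U\varphi,V\varphi$ show that the three functionals at $p_k$ are independent. Then choose $p_{1-k}$ where some element of their common kernel is nonzero.

So each requirement follows from the nonvanishing of a minor that is a nonzero polynomial in $(p_0,p_1)$. The product of these four minors cannot vanish identically on $\mathbb T^4$. This provides the pair.

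**Step 3: Counting nodes.** Suppose that $2^\ell$ divides $m$, and apply (5) $\ell$ times. The remaining space has real dimension at most $4(m/2^\ell)^2$. Hence
$$\nu(\mathcal T(m,\mathcal E_0))\le\sum_{j=1}^\ell 2(m/2^j)^2+4(m/2^\ell)^2\le(\tfrac23+4^{1-\ell})m^2 .$$
The spaces $\mathcal T(m,\mathcal E_0)$ increase with $m$, so any $m$ may be rounded up to a multiple of $2^\ell$. Let $m\to\infty$ and then $\ell\to\infty$. □

### A.4 The Cost per Monomial

**Proposition A.4.** $\beta_d\le2/\gamma_d$ *for every $d\ge1$.*

*Proof.*

**Step 1: Dimensions one and two.** One node of weight zero is regular for the complex constants, so $\beta_1\le1$.

For $d=2$, take $B=\{0,\dots,m-1\}\times\{0,1\}$. Use the nodes $(j,0)$ with weights $(-1)^j\binom mj$, for $0\le j\le m$. This configuration is null, since it takes an $m$-th difference in $y$. By (3), a residual $P$ satisfies $P(j,0)=\partial_tP(j,0)=0$ for all $j$, and so $P=0$. Thus $\beta_2\le(m+1)/(2m)$ for every $m$.

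**Step 2: A pyramid in dimension three.** The pyramid
$$\Pi=\{(a,b,k)\in[0,\infty)^3:\ a+k\le1,\ b+k\le1\}$$
has volume $1/3$. With $u,v$ as in A.3, let $\mathcal V_n$ be the complex span of $u^av^bt^k$ for $(a,b,k)\in\Pi_n$. This space is translation invariant.

Put $h=(1+u)(1+v)$ and $\psi(y,t)=(\tan\frac{y_1}2,\tan\frac{y_2}2,t/h)$. The map $P\mapsto h^n(P\circ\psi)$ is injective, since $\psi$ is onto. It sends $y_1^ay_2^bt^k$ to
$$i^{a+b}(1-u)^a(1+u)^{n-k-a}(1-v)^b(1+v)^{n-k-b}\,t^k,$$
which lies in $\mathcal V_n$ when $(a,b,k)\in\Pi_n$. Lemma A.1(ii) gives $\nu(\mathbb C[\Pi_n])\le\nu(\mathcal V_n)$.

Let $F=t-u^2-v^2$. Each $P\in\mathcal V_n$ has a unique expansion
$$P=\sum_{j\ge0}r_j(u,v)F^j .$$
Every $r_j$ has total degree at most $2n$, because $a+b+2k\le2n$ on $\Pi_n$.

Choose a real basis of $\mathcal V_n$ adapted to the filtration by divisibility by powers of $F$. Apply Lemma A.1(iii) with
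$$\psi_\epsilon(y,t)=(y,u^2+v^2+\epsilon t),\qquad\sigma=7/2.$$
A basis element divisible by exactly $F^j$ has order $j$ and limit $r_j(u,v)t^j$. These limits are independent because the basis is adapted. Moreover, for $n\ge8$,
$$uv\,W_-\subset\mathcal T(2n+3,\mathcal E_0),\qquad W_+=F^4\mathcal V_{n-8}.$$
For the second identity, note that $\mathcal V_n$ consists of the polynomials of total degree at most $n$ in each of the pairs $(u,t)$ and $(v,t)$. The polynomial $F$ has degree two in each pair.

Lemmas A.1(ii) and A.3 now give
$$\nu(\mathcal V_n)\le\nu(\mathcal V_{n-8})+(\tfrac83+o(1))n^2.$$
Summing, we obtain
$$\nu(\mathbb C[\Pi_n])\le(\tfrac19+o(1))n^3. \tag{7}$$

**Step 3: From the pyramid to the cube.** Cut $\{0,\dots,n\}^3$ by the plane $a+k=n+\frac12$. Cut the lower piece by the plane $b+k=n+\frac12$. One of the three pieces is $\Pi_n$. The other two lie in the $n$-fold dilates of two convex polytopes, of volumes $1/2$ and $1/6$. Lemma A.2 and (7) give
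$$\beta_3\le\tfrac19+\tfrac23\beta_3 .$$
Hence $\beta_3\le1/3$.

**Step 4: Adding a variable.** Assume that $\beta_d\le2/(d+3)$, and fix $\epsilon>0$. Choose a box $B$ and a regular configuration $X=(c_j,z_j)_{j=1}^N$ for $W=\mathbb C[B]$ with
$$(d+3)N\le(2+\epsilon)|B|.$$
Let $N_0$ be the number of zero weights. Counting the equations (3) gives $2|B|\le(d+3)N-(d+1)N_0$. In particular, $2N_0\le\epsilon|B|$.

Form $d+3$ configurations $X^{(0)},\dots,X^{(d+2)}$. They are $X$ itself, $X$ with all weights multiplied by $i$, and the translates of $X$ by $\eta e$ in the $d+1$ real coordinate directions $e$. Here $\eta>0$ is small. All are regular for $W$, which is complex-linear and invariant under every translation of $\mathcal M$.

Introduce a new real variable $y_0$, and let $B^*=\{0,\dots,d+3\}\times B$. Place $X^{(l)}$ in the hyperplane $y_0=l$. The union of these configurations is null for $\mathbb C[B^*]$.

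By regularity, a residual $P$ vanishes on all $d+3$ hyperplanes. Hence
$$P=Q\prod_{l=0}^{d+2}(y_0-l),\qquad Q\in W.$$
The equations (3) in the direction $y_0$ become $\operatorname{Re}[c_j^{(l)}Q(z_j^{(l)})]=0$. For each $j$ with $c_j\neq0$, they imply
$$Q(z_j)=0,\qquad\operatorname{Re}\Big[c_j\,\frac{Q(z_j+\eta e)-Q(z_j)}{\eta}\Big]=0\quad\text{for all }e.$$

As $\eta\to0$, this linear system tends to the system (3) for $X$ with the zero-weight nodes omitted. That system has a solution space of real dimension at most $2N_0$. Rank is lower semicontinuous, so the same bound holds for small $\eta$. By Lemma A.1(i),
$$\nu(\mathbb C[B^*])\le(d+3)N+2N_0\le(2+2\epsilon)|B|.$$
Since $|B^*|=(d+4)|B|$ and $\epsilon$ is arbitrary, $\beta_{d+1}\le2/(d+4)$. Induction from $d=3$ completes the proof. □

### A.5 Proof of Theorem 3.3(a)

Write $x=(x',x_d)$ and $\alpha=(\alpha',\alpha_d)$. The map $\alpha\mapsto(\alpha',|\alpha|)$ identifies the multi-indices of degree at most $n$ with $\Sigma_n$, where
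$$\Sigma=\{(\alpha',k)\in[0,\infty)^d:\ |\alpha'|\le k\le1\},\qquad\operatorname{vol}\Sigma=1/d!.$$
By Lemma A.2 and Proposition A.4, $\mathbb R[\Sigma_n]$ has a regular configuration $X$ with at most $(1+o(1))D_n/\gamma_d$ nodes. For large $n$, this is at most $N$.

Let $p=\sum_{|\alpha|\le n}p_\alpha x^\alpha$. Since $X\mapsto\mu_X$ is a submersion at $X$, there are configurations $X_\epsilon=(c_j,y_j,t_j)_j$ tending to $X$ with
$$\frac{|\alpha|!}{\alpha!}\,\mu_{X_\epsilon}(y^{\alpha'}t^{|\alpha|})=\epsilon^{\,n+1/2-|\alpha|}\,p_\alpha\qquad(|\alpha|\le n).$$
Define
$$g_\epsilon(x)=\epsilon^{-n-1/2}\sum_j\operatorname{Re}\frac{c_j}{1-\epsilon t_j\,(y_j^\top x'+x_d)} .$$
Expand each fraction in a geometric series. The terms of degree at most $n$ sum to $p$. Since $X_\epsilon$ stays bounded, the remaining terms are $O(\epsilon^{1/2})$ uniformly on $K$.

A summand with $t_j\notin\mathbb R$ is a Cauchy neuron with direction $(y_j,1)$. For small $\epsilon$, a summand with real $t_j$ is a uniform limit of such neurons on $K$. Hence $E_N(p)=0$. □

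### A.6 The Counting Bound: Theorem 3.3(b) for $d\ge3$

We use Warren's theorem [21] in a form that follows from [8, Corollary 2.1]. Any $m\ge1$ real polynomials of degree at most $k\ge1$ in $T$ variables realize at most $(8ekm)^T$ sign vectors in $\{-,0,+\}^m$.

**Lemma A.5.** *Let $K$ be a convex body, $n\ge1$ and $D=D_n$. Let $\mathcal G$ be computed by a piecewise rational architecture of size $S$ and depth $L$, with $T\le(1-\delta)D$ parameters. Then some $p\in\mathcal P_n$ with $\|p\|_K\le1$ satisfies*
$$\inf_{g\in\mathcal G}\|p-g\|_K\ge(SD)^{-CL^2/\delta},$$
*where $C$ is an absolute constant.*

*Proof.* Choose $x_1,\dots,x_D\in K$ maximizing the absolute value of the Vandermonde determinant of $\mathcal P_n$. The corresponding Lagrange polynomials satisfy $\|\ell_j\|_K\le1$.

We partition the parameter set layer by layer, keeping the following property after $l$ layers. On each cell and for each $x_j$, the parameters and all outputs so far are rational functions of $\theta$ with a common nonvanishing denominator, and all degrees are at most $k_l=(2S^2)^l$.

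On a given cell, the next layer makes at most $DS^2$ sign tests at the points $x_j$. Multiplying numerator by denominator turns each into a test of a polynomial of degree at most $2Sk_l$. The cell thus splits into at most $(16eDS^3k_l)^T$ parts. On each part, the new outputs are quotients of polynomials of degree at most $Sk_l$. Passing to a common denominator gives degrees at most $(S^2+1)k_l\le k_{l+1}$.

Let $M\ge1$ be an integer. On each final cell, apply Warren's bound to the signs of
$$g_\theta(x_j)-a/M,\qquad1\le j\le D,\quad0\le a\le M.$$
Altogether there are at most $(\Lambda M)^T$ sign vectors, where $\Lambda=(SD)^{C_0L^2}$ and $C_0$ is absolute.

Consider the points $\xi\in[0,1]^D$ that lie within $1/M$, in every coordinate, of some vector $(g(x_j))_j$ with $g\in\mathcal G$. Each sign vector confines $\xi$ to a cube of side $3/M$. These cubes have total volume at most
$$(\Lambda M)^{(1-\delta)D}(3/M)^D\le(3\Lambda M^{-\delta})^D .$$
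For $M=\lceil(4\Lambda)^{1/\delta}\rceil$, this is less than $1$. Choose $\xi\in[0,1]^D$ outside the cubes. Then $p=D^{-1}\sum_j\xi_j\ell_j$ has norm at most $1$, and its distance from $D^{-1}\mathcal G$ is at least $1/(DM)$.

Finally, $D\mathcal G$ is computed by an architecture with the same $S,L,T$. Applying the argument to $D\mathcal G$ proves the lemma. □

By (1), $\mathcal X_N$ is such a family, with $T=(d+3)N$, $L=1$ and $S=4N$. This proves Theorem 3.3(b) for $d\ge3$.

### A.7 The Rank Bound: Theorem 3.3(b) for $d\le2$

For $d=1$, the hypothesis gives $2N\le n$. Let $p$ be the Chebyshev polynomial of degree $n$ on the interval $K$. A continuous function at distance less than $1$ from $p$ has at least $n$ sign changes. An element of $\mathcal X_N$ has a positive denominator and a numerator of degree at most $2N-1$. Hence $E_N(p)\ge1$.

Now let $d=2$, and give $K$ normalized Lebesgue measure. Below, $C$ depends only on $K$ and may change from line to line.

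**Step 1: Networks give operators of low rank.** For $f\in C(K)$, define the kernel
$$H_f(x,\tilde x)=\frac1\pi\int_0^1\frac{f(sx+(1-s)\tilde x)}{\sqrt{s(1-s)}}\,ds .$$
Its operator norm on $L^2(K)$ is at most $\|f\|_K$. For $\operatorname{Re}A,\operatorname{Re}B>0$,
$$\frac1\pi\int_0^1\frac{ds}{(sA+(1-s)B)\sqrt{s(1-s)}}=A^{-1/2}B^{-1/2}.$$
By (1), the kernel of one neuron is therefore the real part of a rank-one kernel. So $\operatorname{rank}H_g\le2N$ for all $g\in\mathcal X_N$.

**Step 2: Matrix entries for polynomials.** Order monomials by total degree, and then by the exponent of $x_1$. This order is compatible with multiplication. Gram–Schmidt gives orthonormal polynomials $q_{m,a}$ with leading terms $k_{m,a}x_1^ax_2^{m-a}$, where $k_{m,a}>0$.

Markov's inequality on convex bodies [22] states that $\|\nabla p\|_K\le Cn^2\|p\|_K$ for $p\in\mathcal P_n$. Thus $|p|\ge\|p\|_K/2$ on a copy of $K$ shrunk by a factor of order $n^{-2}$ about a maximum point of $|p|$. It follows that
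$$\|q_{m,a}\|_K\le Cn^2\qquad(m\le n). \tag{8}$$

Let $p_c=\sum_{j=0}^nc_jq_{n,j}$. The kernel of a monomial $x^\alpha$ is a combination of the products $x^{\alpha_{(1)}}\tilde x^{\alpha_{(2)}}$ with $\alpha_{(1)}+\alpha_{(2)}=\alpha$. Each $q_{m,a}$ is orthogonal to all earlier monomials. Consequently, the pairing
$$\langle H_{p_c},\,q_{m,a}\otimes q_{m',b}\rangle$$
vanishes if $m+m'>n$. If $m+m'=n$, it is a linear form in those $c_j$ with $j\ge a+b$.

In the latter case, the beta integral shows that the coefficient of $c_{a+b}$ is
$$\tau=\frac{\binom{2m}{m}\binom{2m'}{m'}}{4^n}\cdot\frac{\binom ma\binom{m'}b}{\binom n{a+b}}\cdot\frac{k_{n,a+b}}{k_{m,a}k_{m',b}} .$$
The first factor is at least $(2n+1)^{-2}$. The reciprocal of the third factor equals $\langle q_{m,a}q_{m',b},q_{n,a+b}\rangle$, which is at most $Cn^2$ by (8).

To bound the middle factor, suppose that
$$a=\lfloor(m+1)\rho\rfloor,\qquad b=\lfloor(m'+1)\rho\rfloor\qquad\text{for some }\rho\in[0,1). \tag{9}$$
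Then $a$ and $b$ are modes of the binomial distributions with success probability $\rho$ and with $m$ and $m'$ trials. Each has probability at least $1/(n+1)$. Since $\binom n{a+b}\rho^{a+b}(1-\rho)^{n-a-b}\le1$, the middle factor is at least $(n+1)^{-2}$. So (9) implies $\tau\ge n^{-C}$.

**Step 3: A large minor.** For $0\le m\le n$, put $m'=n-m$ and $r_m=\min(m,m')+1$. Define $a_{m,l}$ and $b_{m,l}$ by (9) with $\rho=l/r_m$, for $0\le l<r_m$. Both sequences are strictly increasing in $l$.

Let $M(f)$ be the matrix of pairings of $H_f$ with rows indexed by the polynomials $q_{m,a_{m,l}}$ and columns by the polynomials $q_{n-m,b_{m,l}}$. Its size is
$$r=\sum_{m=0}^nr_m=\lfloor(n+2)^2/4\rfloor\ge D_n/2 .$$
By Step 2, $M(p_c)$ is block triangular, with one diagonal block for each $m$.

Consider the monomial $\prod_{m,l}c_{a_{m,l}+b_{m,l}}$ in $\det M(p_c)$. A term of the determinant chooses a permutation in each block. From each chosen entry, it then takes a variable $c_j$ with $j\ge a+b$. Suppose that the term produces our monomial.

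Comparing the sums of the indices forces $j=a+b$ in every entry. Comparing the sums of their squares then forces every permutation to be the identity, by the strict rearrangement inequality. The coefficient of the monomial is therefore a product of $r$ numbers $\tau\ge n^{-C}$.

By Cauchy's estimate, $|\det M(p_c)|\ge n^{-Cr}$ for some $c\in\mathbb T^{n+1}$. To obtain real coefficients, consider the polynomial
$$\lambda\mapsto\det M(p_{\operatorname{Re}c+\lambda\operatorname{Im}c}),$$
of degree at most $r$. By Bernstein's growth inequality, its modulus at $\lambda=i$ is at most $(1+\sqrt2)^r$ times its maximum modulus on $[-1,1]$. So the determinant bound holds, with a larger $C$, for some $c\in[-2,2]^{n+1}$.

Normalizing with (8), we obtain $p\in\mathcal P_n$ such that
$$\|p\|_K=1,\qquad|\det M(p)|\ge n^{-Cr}.$$

**Step 4: Conclusion.** All singular values of $M(p)$ are at most $1$. By Step 1, all but $2N$ of them are at most $E_N(p)$, and $E_N(p)\le1$. The hypothesis $4N\le(1-\delta)D_n$ gives $2N\le(1-\delta)r$. Therefore
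$$n^{-Cr}\le E_N(p)^{\delta r},$$
which is the required bound. □

### A.8 Proofs of Theorems 3.2 and 3.5

Recall that $D_n\sim n^d/d!$, and fix $\epsilon\in(0,1)$.

**Theorem 3.2(a).** Take $n=\lfloor(1-\epsilon)s_N\rfloor$. For large $N$, Theorem 3.3(a) gives
$$E_N(f)\le e_n(f)\le R^{-(1-\epsilon)n}.$$
Since $\epsilon$ is arbitrary, (a) follows.

**Theorem 3.2(b).** Consider the real Banach space whose unit ball is $\mathcal H_R$. By Theorem 3.1, the continuous seminorms $R^{(1-\epsilon)n}e_n$ are pointwise bounded on it. The uniform boundedness principle gives
$$\sup_{f\in\mathcal H_R}e_n(f)\le C_\epsilon R^{-(1-\epsilon)n}.$$
The upper bound now follows as in (a).

For the lower bound, take $n=\lceil(1+\epsilon)s_N\rceil$ and the polynomial $p$ of Theorem 3.3(b). By (2), $R^{-n}p\in\mathcal H_R$. Its error is at least $R^{-n}n^{-C_\epsilon}=R^{-(1+\epsilon+o(1))s_N}$.

**Theorem 3.2(c).** Set $n_0=0$. We choose widths $N_k$ and degrees $n_k=\lceil(1+1/k)s_{N_k}\rceil$ inductively.

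By Theorem 3.3(a), there is a width $N_k^*$ such that $E_{N_k^*}$ vanishes on $\mathcal P_{n_{k-1}}$. Take $N_k$ so large that $n_k\ge2n_{k-1}$ and Theorem 3.3(b) provides $p_k\in\mathcal P_{n_k}$ with
$$\|p_k\|_K\le1,\qquad2^{-k}E_{N_k+N_k^*}(p_k)\ge2R^{-n_k/k}.$$
By (2), the function $f=\sum_{k\ge1}2^{-k}R^{-n_k}p_k$ belongs to $\mathcal H_R$.

The sum of the terms before the $k$-th can be approximated arbitrarily well with $N_k^*$ neurons. The sum of the terms after it has norm at most $R^{-2n_k}$ on $K$. Hence
$$E_{N_k}(f)\ge2R^{-(1+1/k)n_k}-R^{-2n_k}\ge R^{-(1+1/k)n_k}.$$
Together with (b), this proves (c).

**Theorem 3.5.** Apply Lemma A.5 with $n=\lceil(1+\epsilon)(d!\,T)^{1/d}\rceil$. By the assumptions on size and depth, the resulting polynomial $p$ has distance at least $e^{-o(n)}$ from any prescribed family with these $S,L,T$. Use the family $R^n\mathcal G_T$, which has the same $S,L,T$ as $\mathcal G_T$. Then $R^{-n}p\in\mathcal H_R$ has distance at least $R^{-n}e^{-o(n)}$ from $\mathcal G_T$. Since $\epsilon$ is arbitrary, the lower bound follows. For $d\ge3$ we have $\gamma_d=d+3$, so Theorem 3.2(b) shows that XNet attains it. □
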